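# An Elementary Second Moment Calculation for the Weight and Stopping Set Distribution of Regular LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathi found the limiting normalized variance of the number of codewords, and of stopping sets, of a given linear size in a regular LDPC ensemble. His result assumes that the exponent of the second moment has a unique, nondegenerate maximum at the typical overlap of two independent words. Under the same assumption we give a short proof from Bayes' rule and Stirling's formula. It needs no Fourier or saddle point analysis, and it evaluates neither moment separately. Codewords and stopping sets are covered by one argument, and the limit is expressed through a single correlation coefficient.

## 1 Introduction

Let $N=N(G,n\omega)$ be the number of codewords of weight $n\omega$ in a code $G$ from the $(\mathtt l,\mathtt r)$-regular LDPC ensemble of length $n$. The average of $N$ describes an individual code only if the fluctuations of $N$ are under control. To study them, one sorts the pairs of words in $\mathbb E[N^2]$ by their overlap $n\alpha$. Suppose that the exponential growth rate of their contribution has a unique, nondegenerate global maximum at $\alpha=\omega^2$. Rathi [8, Lemma 3.4] showed that then, for every $\epsilon>0$,

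$$\liminf_{n\to\infty}\mathrm P\left(1-\epsilon\le\frac{N}{\mathbb E[N]}\le1+\epsilon\right)\ge1-\frac{\delta}{\epsilon^2},\tag{1}$$

where $\delta=\lim\operatorname{Var}(N)/\mathbb E[N]^2$ is explicit. He obtained the analogous result for stopping sets. His proof uses Hayman's method for the first moment. For the second it uses a three-dimensional saddle point estimate and a local limit theorem, derived by Fourier inversion.

In this paper we prove (1) under the same assumption, in the form

$$\delta=\frac1{\sqrt{1-(\mathtt l-1)(\mathtt r-1)\theta^2}}-1,\tag{2}$$

where $\theta$ is the correlation between two bits at a check node. We work only with probability distributions. The ratio $\mathbb E[N^2]/\mathbb E[N]^2$ is an exact sum built from three overlap distributions. One lemma shows that all three are Gaussian near their centres. Its proof translates the types with one overlap onto the types with another, which multiplies all relevant weights by asymptotically the same factor. The remaining constant is fixed by the fact that probabilities sum to one.

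The exact second moment also appears in the work of Barak and Burshtein [2], and Yang [9] extended it to all finite fields. Applying Stirling's formula to types is classical, as is finding a constant by normalization. Mori and Tanaka [6] use types to state asymptotics for general regular factor graphs, in terms of a determinant and a lattice constant. The summation theorem of Greenhill, Janson and Ruciński [5] likewise requires a Hessian determinant and a lattice determinant. The argument below needs neither. Closest in spirit are Coja-Oghlan and Wormald [3], who reach a constant of the shape (2) for regular $k$-SAT using Bayes' rule and a central limit theorem for random permutations. Adler and Haber [1] write a normalized second moment as an average over an overlap distribution, and Panagiotou and Pasch [7] express a related exponent through divergences. No result of these papers is used in our proofs.

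Section 2 fixes the notation and derives the exact sum. Section 3 evaluates it and recovers Rathi's formulation. Section 4 treats stopping sets, and Section 5 discusses the assumption.

## 2 Preliminaries

### 2.1 LDPC Ensembles

The graph $G$ has $n$ variable nodes with $\mathtt l$ sockets each and $m=n\mathtt l/\mathtt r$ check nodes with $\mathtt r$ sockets each. The two sets of sockets are joined by a uniformly random bijection. A binary word of length $n$ thus places a *pattern* $a\in\{0,1\}^{\mathtt r}$ on each check node. We write $|a|$ for the weight of a binary vector and $a\cdot b$ for the *overlap* of two vectors, that is, the number of their common ones.

A word is a codeword if all its patterns lie in the set $A$ of patterns of even weight. We take $\mathtt r\ge3$.[^1] We use only the following property of $A$.

**(A)** $A$ is invariant under permutations of the coordinates and contains all patterns of weights $0$ and $2$.

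Fix a rational $\omega$ with $0<\mathtt r\omega<\max_{a\in A}|a|$, and put $v=\omega(1-\omega)$. Limits are taken along those $n$ for which $m$ and $n\omega$ are integers and $\mathbb E[N]>0$. Let $p(x)=\sum_{a\in A}x^{|a|}$. There is a unique $x_\omega>0$ for which the distribution

$$\mu(a)=x_\omega^{|a|}/p(x_\omega),\qquad a\in A,$$

has mean weight $\mathtt r\omega$. By symmetry, each bit has mean $\omega$ and variance $v$ under $\mu$, and any two bits have the same correlation coefficient $\theta$. Set

$$\tau=1+(\mathtt r-1)\theta^2,\qquad\kappa=(\mathtt l-1)(\mathtt r-1)\theta^2.$$

These satisfy $\mathtt l-(\mathtt l-1)\tau=1-\kappa$.

We also need the *free case*, in which $\mathtt r=1$, $A=\{0,1\}$ and $\tau=1$.

[^1]: Smaller check degrees are trivial. For $\mathtt r=1$ only the zero word is counted. For $\mathtt r=2$, either $\mathtt l=1$ and $N$ is deterministic, or $\mathbb E[N]$ does not grow exponentially.

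### 2.2 Second Moment Method

By Chebyshev's inequality, (1) follows once $\mathbb E[N^2]/\mathbb E[N]^2\to1+\delta$.

Let $V_m$ be the set of vectors in $A^m$ of total weight $m\mathtt r\omega$. Let $Q_m(j)$ be the probability that two independent uniform elements of $V_m$ have overlap $j$. In the free case we write $H_m(j)$ for this probability. Thus $H_m$ is the overlap distribution of two random words of length $m$ and weight $m\omega$.

**Lemma 2.1** [Overlap Identity] The pairs of words with overlap $i$ contribute

$$T_i=\frac{H_n(i)\,Q_m(\mathtt li)}{H_{n\mathtt l}(\mathtt li)}$$

to $\mathbb E[N^2]/\mathbb E[N]^2$, for $(2n\omega-n)^+\le i\le n\omega$.

*Proof.* Let $U,U'$ be independent uniform vectors of length $n\mathtt l$ and weight $n\mathtt l\omega$. A fixed word of weight $n\omega$ induces on the check sockets a vector distributed as $U$. The word is a codeword exactly when this vector lies in $V_m$. A fixed pair of words with overlap $i$ induces a pair distributed as $(U,U')$ given $U\cdot U'=\mathtt li$. Such pairs of words form a fraction $H_n(i)$ of all pairs. By Bayes' rule their contribution is

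$$H_n(i)\,\frac{\mathrm P(U,U'\in V_m\mid U\cdot U'=\mathtt li)}{\mathrm P(U,U'\in V_m)}=H_n(i)\,\frac{\mathrm P(U\cdot U'=\mathtt li\mid U,U'\in V_m)}{\mathrm P(U\cdot U'=\mathtt li)}=T_i.\qquad\square$$

## 3 Overlap Calculations for Weight Distribution

The definitions below and the next two lemmas apply both under (A) and in the free case. Let $\nu=\mu\times\mu$. For $k\in\mathbb R^{A\times A}$ define

$$M(k)=\sum_{a,b}k_{ab}\,(1,|a|,|b|),\qquad J(k)=\sum_{a,b}k_{ab}\,(a\cdot b),\qquad\|k\|^2=\sum_{a,b}\frac{k_{ab}^2}{\nu_{ab}}.$$

Let $\mathcal P$ be the set of probability vectors $\rho$ with $M(\rho)=(1,\mathtt r\omega,\mathtt r\omega)$. It contains $\nu$, and $J(\nu)=\mathtt r\omega^2$. Put

$$D(\rho)=\sum_{a,b}\rho_{ab}\ln\frac{\rho_{ab}}{\nu_{ab}},\qquad I(\alpha)=\frac1{\mathtt r}\min\{D(\rho):\rho\in\mathcal P,\ J(\rho)=\mathtt r\alpha\},$$

with $\min\emptyset=+\infty$. By compactness, $I$ is lower semicontinuous. Pinsker's inequality and Taylor's formula give, for some $c>0$,

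$$D(\rho)\ge c\|\rho-\nu\|^2,\qquad D(\rho)=\tfrac12\|\rho-\nu\|^2+O(\|\rho-\nu\|^3).\tag{3}$$

In the free case we write $I_0$ for $I$. The only candidate for $\rho$ then has entries $\alpha,\ \omega-\alpha,\ \omega-\alpha,\ 1-2\omega+\alpha$, so $I_0$ is continuous on $[(2\omega-1)^+,\omega]$ and smooth in its interior.

We first find the cheapest direction in which to change the overlap. Let $L=\{y:M(y)=0,\ J(y)=0\}$ and $\sigma^2=\mathtt rv^2\tau$.

**Lemma 3.1** [Orthogonal Splitting] There is a vector $\gamma$ with $M(\gamma)=0$ and $J(\gamma)=1$ such that

$$\|\Delta\gamma+y\|^2=\Delta^2/\sigma^2+\|y\|^2\qquad(\Delta\in\mathbb R,\ y\in L).\tag{4}$$

Moreover, as $u\to0$,

$$I(\omega^2+u)=\frac{u^2}{2v^2\tau}+O(|u|^3).\tag{5}$$

*Proof.* Let

$$\xi_{ab}=\sum_{e=1}^{\mathtt r}(a_e-\omega)(b_e-\omega)=a\cdot b-\omega|a|-\omega|b|+\mathtt r\omega^2.$$

Under $\nu$, the variable $\xi$ has mean zero given $a$, and also given $b$. Its variance is $\sum_{e,e'}\operatorname{Cov}_\mu(a_e,a_{e'})^2=\sigma^2$. Hence $\gamma_{ab}=\nu_{ab}\xi_{ab}/\sigma^2$ satisfies $M(\gamma)=0$, $J(\gamma)=1$ and $\|\gamma\|^2=1/\sigma^2$. Its inner product with $y\in L$ is $\sum y_{ab}\xi_{ab}/\sigma^2=0$. This proves (4).

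Every competitor in $I(\omega^2+u)$ has the form $\nu+\mathtt ru\gamma+y$ with $y\in L$. The choice $y=0$ gives the upper bound in (5). By (3), the minimizer therefore lies within $O(|u|)$ of $\nu$. Then (3) and (4) give the lower bound. $\square$

The *type* of a pair in $V_m\times V_m$ is the vector $k$ for which $k_{ab}$ counts the check nodes carrying the patterns $(a,b)$. The types are exactly the integer points of $m\mathcal P$. There are polynomially many, and a pair of type $k$ has overlap $J(k)$.

**Lemma 3.2** [Overlap Distribution] Let $m\to\infty$ with $V_m\ne\emptyset$.

1. Uniformly over the types $k$, a uniform pair in $V_m\times V_m$ has type $k$ with probability $e^{-mD(k/m)+O(\ln m)}$.
2. Uniformly over the integers $j=m\mathtt r\omega^2+\Delta$ with $\Delta=O(\sqrt m\ln m)$,

$$Q_m(j)=\frac{1+o(1)}{\sqrt{2\pi m\sigma^2}}\exp\left(-\frac{\Delta^2}{2m\sigma^2}\right).$$

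*Proof.* There are $m!/\prod k_{ab}!$ pairs of type $k$, and $\prod\nu_{ab}^{k_{ab}}$ has the same value for all types. So type $k$ has probability $w(k)/Z$, where

$$w(k)=C_m\,m!\prod_{a,b}\frac{\nu_{ab}^{k_{ab}}}{k_{ab}!},\qquad C_m=(2\pi m)^{(|A|^2-1)/2}\prod_{a,b}\sqrt{\nu_{ab}},$$

and $Z$ is the sum of $w$ over all types. By Stirling's formula,

$$w(k)=e^{-mD(k/m)+O(\ln m)},\tag{6}$$

and the error $O(\ln m)$ improves to $o(1)$ when $k/m\to\nu$.

*Translating the types.* There is an integer vector $z$ with $M(z)=0$ and $J(z)=1$. Write $[a,b]$ for the unit vector at $(a,b)$. Under (A), take $z=[a,a]-[a,b]$, where $a$ and $b$ have weight two and overlap one. In the free case, take $z=[1,1]+[0,0]-[0,1]-[1,0]$.

Adding a multiple of $z$ to any type produces an integer point of the affine space $m\nu+\Delta\gamma+L$. Since $L$ is defined by integer equations, it is spanned by the lattice $\Lambda$ of its integer points. Reducing modulo $\Lambda$, we find in that affine space an integer point

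$$k^{(j)}=m\nu+\Delta\gamma+O(1).$$

The types with overlap $j$ are the nonnegative vectors $k^{(j)}+y$ with $y\in\Lambda$.

Let $\Delta=O(\sqrt m\ln m)$. If $\|y\|\le m^{3/5}$, then $k^{(j)}+y$ is positive for large $m$, and (3) and (4) give

$$mD\left(\frac{k^{(j)}+y}m\right)=\frac{\Delta^2}{2m\sigma^2}+\frac{\|y\|^2}{2m}+O(m^{-1/5}).$$

By (3), (4) and (6), the types with $\|y\|>m^{3/5}$ have total weight $O(e^{-c'm^{1/5}})$ for some $c'>0$. This is negligible compared with $e^{-\Delta^2/(2m\sigma^2)}=e^{-O(\ln^2m)}$. Therefore

$$Z\,Q_m(j)=(1+o(1))\,\Theta\,e^{-\Delta^2/(2m\sigma^2)},\qquad\Theta=\sum_{y\in\Lambda,\ \|y\|\le m^{3/5}}e^{-\|y\|^2/(2m)}\ge1.\tag{7}$$

The factor $\Theta$ does not depend on $j$, so we need not evaluate it.

*Normalizing.* Again by (3), (4) and (6), the types with $|\Delta|>\sqrt m\ln m$ have total weight $o(1)$. Summing (7) over the other $j$ gives $Z=(1+o(1))\,\Theta\sqrt{2\pi m\sigma^2}$, which proves part 2. For large $m$ we have $1\le Z\le C_m$, the upper bound by the multinomial theorem. So (6) proves part 1. $\square$

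We now return to the ensemble and define

$$\Phi(\alpha)=(\mathtt l-1)I_0(\alpha)-\mathtt lI(\alpha),\qquad(2\omega-1)^+\le\alpha\le\omega.$$

In the free case the overlap determines the type. Hence Lemma 2.1 and part 1 of Lemma 3.2 give

$$T_i=\exp\left(n(\mathtt l-1)I_0(i/n)-m\min_{k:\,J(k)=\mathtt li}D(k/m)+O(\ln n)\right)\le n^{O(1)}e^{n\Phi(i/n)},\tag{8}$$

where the minimum is over types. Applying (5) to both $I$ and $I_0$ gives

$$\Phi(\omega^2+u)=-\frac{(1-\kappa)u^2}{2v^2\tau}+O(|u|^3).\tag{9}$$

Thus $\Phi(\omega^2)=0$, and $\omega^2$ is a nondegenerate local maximum exactly when $\kappa<1$.

**Theorem 3.3** [Second Moment] Let $A$ satisfy (A). Suppose that $\kappa<1$ and that $\Phi(\alpha)<0$ for all $\alpha\ne\omega^2$. Then

$$\lim_{n\to\infty}\frac{\mathbb E[N^2]}{\mathbb E[N]^2}=\frac1{\sqrt{1-\kappa}},$$

and (1) holds for every $\epsilon>0$ with $\delta$ given by (2).

*Proof.* The function $\Phi$ is upper semicontinuous on a compact interval. So the hypothesis and (9) give $\Phi(\omega^2+u)\le-c''u^2$ on the whole interval, for some $c''>0$. Write $i=n\omega^2+\Delta$. By (8), the terms with $|\Delta|>\sqrt n\ln n$ sum to $o(1)$.

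For the other terms, apply part 2 of Lemma 3.2 to $H_n(i)$, $Q_m(\mathtt li)$ and $H_{n\mathtt l}(\mathtt li)$. The deviations are $\Delta$, $\mathtt l\Delta$ and $\mathtt l\Delta$, and the variances are $nv^2$, $n\mathtt lv^2\tau$ and $n\mathtt lv^2$. Since $1+\mathtt l/\tau-\mathtt l=(1-\kappa)/\tau$, we get, uniformly,

$$T_i=\frac{1+o(1)}{\sqrt{2\pi nv^2\tau}}\exp\left(-\frac{(1-\kappa)\Delta^2}{2nv^2\tau}\right).\tag{10}$$

These terms form a Riemann sum with limit $(1-\kappa)^{-1/2}$. $\square$

This completes the asymptotic analysis. It remains to translate the theorem into the notation of [8]. Let

$$f(x_1,x_2,x_3)=\sum_{a,b\in A}x_1^{|a|-a\cdot b}\,x_2^{a\cdot b}\,x_3^{|b|-a\cdot b}.$$

Let $a_f$ and $B_f$ be the gradient and the Hessian of $\ln f$ in the variables $\ln x_1,\ln x_2,\ln x_3$. Equations (9), (10) and (13) of [8] are the system

$$a_f(t_1,t_2,t_1)=\mathtt r\,(\omega-\alpha,\alpha,\omega-\alpha),\qquad\left(\frac{\alpha(1-2\omega+\alpha)}{(\omega-\alpha)^2}\right)^{\mathtt l-1}=\left(\frac{t_2}{t_1^2}\right)^{\mathtt l},\tag{11}$$

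with $t_1,t_2>0$. One solution is $(\alpha,t_1,t_2)=(\omega^2,x_\omega,x_\omega^2)$. Put

$$B=B_f(x_\omega,x_\omega^2,x_\omega),\qquad d=(-1,1,-1),\qquad\sigma_c^2=\frac1{\mathtt l\mathtt r\,dB^{-1}d^T},\qquad b_p=\operatorname{Var}_\mu|a|.$$

The summands in [8] are $S_i=\mathbb E[N]^2\,T_i$. The coefficient of $\Delta^2$ in the expansion of $\ln S_{n\omega^2+\Delta}$ given there is $\big((\mathtt l-1)v^{-2}-\sigma_c^{-2}\big)/(2n)$.

**Corollary 3.4** [Rathi's Formulation] Let $A$ satisfy (A), and suppose that $W=\lim\frac1n\ln\mathbb E[N]$ is positive. Assume the following.

1. The coefficient of $\Delta^2$ at $\omega^2$ is negative, and no solution of (11) with $\alpha\ne\omega^2$ is a global maximum of $\Phi$.
2. The end term has a smaller exponent than the central term: $\limsup\frac1n\ln S_{(2n\omega-n)^+}<\lim\frac1n\ln S_{\lfloor n\omega^2\rfloor}$.

Then (1) holds with

$$\delta=\frac{b_p\sqrt{\mathtt r}\,v\,\sigma_c}{\sqrt{\det B\,\big(v^2-(\mathtt l-1)\sigma_c^2\big)}}-1,\tag{12}$$

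and this number equals (2).

Remark: In the text introducing his Lemma 3.4, Rathi requires $\omega^2$ to be the unique global maximum among the solutions of (11). In the lemma itself he recognizes maxima by a negative coefficient of $\Delta^2$. Read literally, that test would miss a second global maximum with vanishing second derivative. His proof needs such a maximum to be excluded, and condition 1 excludes it. Section 5 shows that the variance formula would be false in its presence.

*Proof.* The matrix $B$ is the covariance under $\nu$ of $X=(|a|-a\cdot b,\ a\cdot b,\ |b|-a\cdot b)$. The linear map

$$X\mapsto\big(X_1+X_2,\ X_3+X_2,\ X_2-\omega(X_1+2X_2+X_3)\big)$$

has determinant $-1$ and sends $d$ to $(0,0,1)$. It sends $X$ to $(|a|,|b|,\xi-\mathtt r\omega^2)$, whose covariance is $\operatorname{diag}(b_p,b_p,\sigma^2)$. Hence

$$\det B=b_p^2\sigma^2,\qquad\sigma_c^2=\frac{\sigma^2}{\mathtt l\mathtt r},\qquad v^2-(\mathtt l-1)\sigma_c^2=\frac{v^2(1-\kappa)}{\mathtt l}.$$

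So condition 1 gives $\kappa<1$, and (12) reduces to (2). By Theorem 3.3, it suffices to show that $\Phi$ has no global maximum at any $\alpha\ne\omega^2$.

*Endpoints.* Let $\alpha$ be an endpoint. Then $\alpha$ is rational, so rational points are dense in $\{\rho\in\mathcal P:J(\rho)=\mathtt r\alpha\}$. Each of them has the form $k/m$ for infinitely many $n$. Thus (8) gives $\Phi(\alpha)=\limsup\frac1n\ln T_{n\alpha}$. At the right endpoint $T_{n\omega}=1/\mathbb E[N]$, so $\Phi(\omega)=-W<0$. At the left endpoint $\Phi<0$ by condition 2, because the central term $T_{\lfloor n\omega^2\rfloor}$ has exponent zero by (10).

*Interior.* Let $\alpha$ be an interior global maximum, and let $\rho$ attain $I(\alpha)$. Then $\rho$ maximizes

$$\Psi(\rho)=(\mathtt l-1)I_0\big(J(\rho)/\mathtt r\big)-\frac{\mathtt l}{\mathtt r}D(\rho)$$

on $\mathcal P$. All entries of $\rho$ are positive. Otherwise, passing to $(1-\eta)\rho+\eta\nu$ for small $\eta$ would lower $D$ by order $\eta\ln(1/\eta)$ and change the first term by only $O(\eta)$. Also $\rho_{ab}=\rho_{ba}$, by strict convexity of $D$. Lagrange multipliers now give

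$$\rho_{ab}\propto t_1^{|a|+|b|-2a\cdot b}\,t_2^{a\cdot b},\qquad\mathtt l\ln\frac{t_2}{t_1^2}=(\mathtt l-1)I_0'(\alpha)=(\mathtt l-1)\ln\frac{\alpha(1-2\omega+\alpha)}{(\omega-\alpha)^2}.$$

Together with $\rho\in\mathcal P$ and $J(\rho)=\mathtt r\alpha$, this is (11). Condition 1 forces $\alpha=\omega^2$. $\square$

## 4 Overlap Calculations for Stopping Set Distribution

A set of variable nodes is a stopping set when no check node is joined to it by exactly one edge. Its indicator word is therefore subject to the constraint

$$A=\{a\in\{0,1\}^{\mathtt r}:|a|\ne1\},$$

which satisfies (A). Here $p(x)=(1+x)^{\mathtt r}-\mathtt rx$, and $f$ is the polynomial called $g$ in [8, Section 4].

So Theorem 3.3 and Corollary 3.4 apply as they stand to the number $S(G,ns)$ of stopping sets of size $ns$, with $\omega=s\in(0,1)$. If the hypotheses of either result hold for this $A$, then

$$\liminf_{n\to\infty}\mathrm P\left(1-\epsilon\le\frac{S(G,ns)}{\mathbb E[S(G,ns)]}\le1+\epsilon\right)\ge1-\frac{(1-\kappa)^{-1/2}-1}{\epsilon^2}.$$

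By (12), this is the bound of [8, Section 4].

## 5 Discussion

Since $b_p=\mathtt rv\,(1+(\mathtt r-1)\theta)$, the constant depends only on the one-variable polynomial $p$:

$$\kappa=\frac{\mathtt l-1}{\mathtt r-1}\left(\frac{b_p}{\mathtt r\omega(1-\omega)}-1\right)^2.$$

For codewords of the $(3,6)$ ensemble at $\omega=0.0227334$ this gives $\kappa\approx0.3434$. For the $(3,4)$ ensemble at $\omega=0.112159$ it gives $\kappa\approx0.4080$. With $\epsilon=0.95$, the right side of (1) is then about $0.7406$ and $0.6679$, in agreement with Tables 1 and 2 of [8]. For codewords at $\omega=1/2$, the bits of a pattern are pairwise independent under $\mu$. This explains the observation in [8] that $\delta$ vanishes there.

Like [8], we do not determine for which $(\mathtt l,\mathtt r,\omega)$ the maximum of $\Phi$ is unique. The exclusion of other interior maxima in condition 1 is, however, necessary for the variance formula. Suppose that $\kappa<1$ and that $\Phi$ has an interior global maximum at some $\alpha\ne\omega^2$, degenerate or not. Take $\rho$ as in the last proof, so that $\rho$ is positive and stationary for $\Psi$, with $\Psi(\rho)\ge0$. Let $q=\dim L+1$.

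The types with $\mathtt l\mid J(k)$ are the nonnegative points of a translate of a fixed lattice of rank $q$. So order $m^{q/2}$ of them lie within $\sqrt m$ of $m\rho$, and each of these has $n\Psi(k/m)\ge-O(1)$. For such a type, with $i=J(k)/\mathtt l$, Stirling's formula shows that $w(k)H_n(i)/H_{n\mathtt l}(\mathtt li)$ is within a constant factor of $e^{n\Psi(k/m)}$. Also $Z=O(\Theta\sqrt m)=O(m^{q/2})$. These types therefore add at least a positive constant to the contribution of (10), and

$$\liminf_{n\to\infty}\frac{\mathbb E[N^2]}{\mathbb E[N]^2}>\frac1{\sqrt{1-\kappa}}.$$
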